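# Short Proofs of the MAP Guarantees for Or's of And's, with a Correction to the Support Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main guarantee for the Bayesian Or's of And's (BOA) model of Wang et al.: every pattern in a maximum a posteriori (MAP) model has support above an explicit threshold. The proof uncovers observations one at a time and uses only the recurrence for the beta function. It also shows that the theorem needs a correction. Under its printed hypotheses alone it is false, and we give a counterexample. We prove it with exactly the original threshold under a mild quantitative form of the model's own requirement that the prior accuracies be near 1. Without that requirement, we prove it with a corrected threshold, which the counterexample nearly attains. The two accompanying size bounds follow in a few lines each, in stronger form.

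## 1 Introduction

Our aim is to explain, with as little computation as possible, why rare patterns can be discarded before fitting an *or* of *and*'s classifier. A *pattern* is a conjunction of attribute-value conditions. Its *length* is the number of conditions, and its *support* is the number of observations that satisfy it. A *pattern set* predicts 1 on the observations it *covers*, namely those satisfying at least one of its patterns.

Wang, Rudin, Doshi-Velez, Liu, Klampfl and MacNeille [1] put two priors on pattern sets. They bound the size of a MAP set under each prior (their Theorems 1 and 2). Their main result, Theorem 3, bounds the support of its patterns from below under the Beta-Binomial prior, and Theorem 4 is the Poisson analogue. We treat all four, with the same numbering and without using any result of [1]. Their generalization bound is a separate matter and is not considered here.

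The argument in [1] differentiates products of gamma functions using infinite series, and then estimates a product of four gamma ratios. We replace this with two observations.

- The Beta-Binomial prior, divided by its value at the empty set, has one factor per pattern. Bounding one factor gives the size bound.
- The likelihood ratio for deleting a pattern has one factor per observation that becomes uncovered. Bounding one factor gives the support bound.

The second product has two kinds of factor, one for each label. The proof in [1] assumes that the worst case is a pattern covering only positives, and so estimates only one kind. That assumption can fail, and **Theorems 3 and 4 of [1] are false as literally printed**. We recover their exact conclusions when the likelihood prior is chosen as [1, Section 3.2] prescribes, in the precise sense of condition (4) below. We also give a valid threshold in every remaining case.

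## 2 Related Work

The model of [1] was later developed under the name Bayesian Rule Sets [2, 3], with bounds used to prune the search. The constant that we call $q_+$ reappears in the support bound for Multi-Value Rule Sets [4]. Our statements concern the formulation in [1]. We know of no earlier simplification of its proofs, and no earlier counterexample.

Deleting a rule also gives support bounds for penalized misclassification error, as in Wang and Rudin [5] for rule sets and Angelino et al. [6] for rule lists. Those arguments do not settle the Bayesian case. For a rule set, uncovering a negative observation never increases the misclassification error, but it can decrease the marginal likelihood.

Several ingredients below come from [1]: comparing a MAP set with the empty set and with a one-pattern deletion, the endpoint and factorial estimates in Theorem 1, and the expansion of gamma ratios into finite products. Our estimate for a positive observation is the one-step case of theirs. The one-step factors are ratios of the classical Pólya urn predictive probabilities. What we add is the reduction to single steps, the removal of the calculus, the treatment of negative observations, and the counterexample.

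## 3 Bayesian or's of and's

The data set $S$ has $N_+$ positive and $N_-$ negative observations, and $N=N_++N_-$. There are $J$ attributes, and attribute $j$ takes $K_j\ge2$ values. We assume $N_+,N_-\ge1$. (If $N_+=0$, no patterns are mined. If $N_-=0$, the proofs go through with $q_-$ omitted.)

Let $\mathcal A_S$ be the collection of patterns mined from the positive observations, and let $\Lambda_S$ be the family of its subsets. Let $\Lambda_S^C$ consist of those subsets whose patterns all have support at least $C$. As in the theorems of [1], all hyperparameters are positive integers. We write $B$ for the beta function.

### 3.1 Prior

#### 3.1.1 Beta-Binomial prior

For $l=1,\dots,L$, suppose that $\mathcal A_S$ has $n_l$ patterns of length $l$, of which $M_l$ belong to the pattern set $A$. Lengths with $n_l=0$ are omitted. The prior is

$$P(A)=\prod_l\frac{B(M_l+\alpha_l,\;n_l-M_l+\beta_l)}{B(\alpha_l,\beta_l)}.\tag{1}$$

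#### 3.1.2 Poisson prior

With $M=|A|$, the formula in [1] for this prior can be written as

$$P(A)=\frac{P(\emptyset)}{M!}\prod_{z\in A}w(z),\qquad w(z)=\frac{\lambda_Me^{-\lambda_L}\lambda_L^{\,l}\,(J-l)!}{J!\,\prod_jK_j}.\tag{2}$$

Here $l\in\{1,\dots,J\}$ is the length of $z$, and $j$ runs over the $l$ attributes that $z$ uses.

### 3.2 Likelihood

A covered observation is positive with probability $\rho_+\sim\mathrm{Beta}(\alpha_+,\beta_+)$. An uncovered one is negative with probability $\rho_-\sim\mathrm{Beta}(\alpha_-,\beta_-)$. In terms of the true and false positives and negatives of $A$, put

$$a=\mathrm{TP}+\alpha_+,\qquad b=\mathrm{FP}+\beta_+,\qquad c=\mathrm{FN}+\beta_-,\qquad d=\mathrm{TN}+\alpha_-.$$

The probability of the observed labels is then

$$P(S\mid A)=\frac{B(a,b)\,B(c,d)}{B(\alpha_+,\beta_+)\,B(\beta_-,\alpha_-)}.\tag{3}$$

We write $P_0=P(S\mid\emptyset)\in(0,1)$. A *MAP set* $A^*$ minimizes $E_S(A)=-\log\big(P(A)P(S\mid A)\big)$ over $\Lambda_S$.

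Wang et al. ask that $E[\rho_+]$ and $E[\rho_-]$ be close to 1, but do not quantify this or list it among the hypotheses of their theorems. The following version is enough:

$$E[\rho_+]\ge\frac12,\qquad E[\rho_-]\ge\max\left\{\frac23,\frac{N_+}{N}\right\}.\tag{4}$$

For example, with the values $\alpha_\pm=100$, $\beta_\pm=1$ used in [4], condition (4) holds unless positives outnumber negatives by more than 100 to 1. We assume (4) only where we say so.

Finally, we call $A$ *aligned* if $a/b\ge c/d$. This says that the posterior predictive probability of a positive label is at least as high for a covered observation as for an uncovered one.

## 4 Guarantees on the MAP Models

We state the size bounds first and the support bounds second. Appendix A contains the proofs. For the Poisson prior, define

$$\xi=\frac{\lambda_Me^{-\lambda_L}}{J!}\max\left\{\frac{\lambda_L}{2}(J-1)!,\ \Big(\frac{\lambda_L}{2}\Big)^J\right\}.$$

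**Theorem 1.** *Under the Poisson prior, every MAP set satisfies*

$$|A^*|\le\lambda_M+\frac{\log\big(P_0\,\lambda_M!\,/\,\xi^{\lambda_M}\big)}{\log\big(\xi/(\lambda_M+1)\big)}.$$

This is the bound of [1], without its side condition on $\lambda_L$ and $J$. For the Beta-Binomial prior with $\alpha_l<\beta_l$, define

$$r_l=\frac{n_l+\alpha_l-1}{n_l+\beta_l-1}\in(0,1),\qquad m_l=\frac{\log P_0}{\log r_l}>0.$$

**Theorem 2.** *Under the Beta-Binomial prior with $\alpha_l<\beta_l$ for all $l$, every MAP set satisfies*

$$\sum_l\frac{M_l}{m_l}\le1.$$

*In particular, $M_l\le m_l$ for each $l$, and $|A^*|\le\max_l m_l$.*

The bound in [1] is $|A^*|\le\sum_l m_l$, so the sum improves to a maximum.

The support bounds compare what the prior gains from a deletion with what the likelihood loses. The gain is measured by

$$\kappa=\min_l\frac{n_l-m_l+\beta_l}{m_l-1+\alpha_l}\quad\text{(Beta-Binomial)},\qquad\kappa=\frac1\xi\quad\text{(Poisson)}.$$

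The loss is measured by one constant for each label:

$$q_+=\Big(1+\frac{\beta_+}{N_++\alpha_+-1}\Big)\frac{\beta_-}{N_-+\alpha_-+\beta_-},\qquad q_-=\Big(1+\frac{\alpha_+}{N_-+\beta_+-1}\Big)\frac{\alpha_-}{N_++\alpha_-+\beta_-}.\tag{5}$$

For $0<q\le1$, let

$$T(q)=\frac{\log\kappa}{\log(1/q)}.$$

The threshold of [1] is $T(q_+)$. We take $\kappa>0$, as is needed for that threshold to be defined. We read $T(1)$ as $+\infty$ if $\kappa>1$ and as $0$ otherwise. Thus, for $s\ge0$, the inequality $\kappa q^s\le1$ always implies $s\ge T(q)$.

**Theorem 3.** *Consider the Beta-Binomial prior with $\alpha_l<\beta_l$ for all $l$. Suppose $q_+\le1$, and put $q=\min\{q_+,q_-\}$.*

*(i) Every pattern of every MAP set has support at least $T(q)$. Hence, for all $C\le T(q)$,*

$$\operatorname*{arg\,min}_{A\in\Lambda_S}E_S(A)=\operatorname*{arg\,min}_{A\in\Lambda_S^C}E_S(A).$$

*(ii) If (4) holds, then $q=q_+$, so (i) holds with the original threshold $T(q_+)$.*

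*(iii) Whether or not (4) holds, each pattern of an aligned MAP set covers at least $T(q_+)$ positive observations that no other pattern of the set covers.*

Part (ii) is the conclusion claimed in [1]. Part (iii) shows that this conclusion can fail only when a MAP set is not aligned, so that its patterns in effect describe the negative class. For aligned sets it also justifies counting support among the positives alone, as the mining step of [1] does.

**Theorem 4.** *Under the Poisson prior with $q_+\le1$, statements (i)–(iii) hold with $\kappa=1/\xi$.*

## 5 A Study of Imbalanced Data

We now show that $q_-$ cannot be left out. Fix any $\alpha_\pm,\beta_\pm$ and any integer $h>\alpha_-$. Take two binary attributes and the following data, with $n$ large.

| Cell $(x_1,x_2)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| Positives | $1$ | $n$ | $n$ | $n$ |
| Negatives | $h+1$ | $0$ | $0$ | $0$ |

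All eight patterns occur among the positives, so $L=2$ and $n_1=n_2=4$. For the Beta-Binomial prior, set $\alpha_l=1$ and $\beta_l=n^h$. For the Poisson prior, set $\lambda_M=1$ and $\lambda_L=\lceil h\ln n\rceil$. Let $z_0$ be the pattern ($x_1=0$ AND $x_2=0$), whose support is $h+2$.

**Proposition 1.** *Under either prior, for all large $n$, we have $q_+<1$ and the unique MAP set is $\{z_0\}$. Moreover, $T(q_+)\to\infty$ and $T(\min\{q_+,q_-\})\to h$ as $n\to\infty$.*

With $C=h+3$ and $n$ large, every printed hypothesis of Theorems 3 and 4 of [1] holds, yet the MAP set is not in $\Lambda_S^C$. (The screening heuristics of [1] would discard $z_0$, but those theorems concern the minimum over all of $\Lambda_S$.)

Since $\alpha_\pm,\beta_\pm$ were arbitrary, "close to 1" has to be measured against the data, as it is in (4). Since $h$ can be arbitrarily large, the threshold in part (i) cannot be multiplied by any constant greater than 1.

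## 6 Conclusion

Deleting a pattern from a MAP set multiplies the prior by at least $\kappa$, and each observation it uncovers multiplies the likelihood by at least $q$. Optimality forces $\kappa q^{\mathrm{support}}\le1$, which is the support bound. The original constant is valid under (4), and for every aligned MAP set. In general, both labels must be taken into account.

## A Proofs

One lemma handles the likelihood. The main result, Theorem 3, uses only this lemma and Theorem 2.

**Lemma 1.** *Suppose that deleting $z$ from $A$ uncovers $t$ positives and $f$ negatives. Then $P(S\mid A\setminus\{z\})/P(S\mid A)$ is at least $q_+^tq_-^f$. If $A$ is aligned, it is at least $q_+^t$.*

**Proof (of Lemma 1).** Formula (3) makes sense for any set of covered observations, so we may uncover them one at a time. Uncovering a positive sends $(a,c)$ to $(a-1,c+1)$, and uncovering a negative sends $(b,d)$ to $(b-1,d+1)$. Since $B(u,v)=(1+v/u)\,B(u+1,v)$ and $B$ is symmetric, these moves multiply (3) by

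$$\frac{1+b/(a-1)}{1+d/c}\qquad\text{and}\qquad\frac{1+a/(b-1)}{1+c/d},$$

respectively. At every stage,

$$a-\alpha_+,\ c-\beta_-\in[0,N_+],\qquad b-\beta_+,\ d-\alpha_-\in[0,N_-].$$

Substituting the extreme values shows that the first factor is at least $q_+$ and the second is at least $q_-$.

If $a/b\ge c/d$, uncover the negatives first. Each such move has factor at least 1 and preserves $a/b\ge c/d$. The remaining $t$ moves each have factor at least $q_+$. ∎

**Proof (of Theorem 1).** The sequence $(\lambda_L/2)^l(J-l)!$, for $1\le l\le J$, has increasing successive ratios $\lambda_L/(2(J-l))$. It is therefore largest at $l=1$ or $l=J$. As $K_j\ge2$, this gives

$$w(z)\le\xi\quad\text{for every pattern }z.\tag{6}$$

Also $\xi<\lambda_M$, because $\lambda_L/2$ and $(\lambda_L/2)^J/J!$ are both at most $e^{\lambda_L/2}$.

Let $M=|A^*|$. Comparing $A^*$ with $\emptyset$ and using $P(S\mid A^*)\le1$, we get

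$$P_0\le\frac{P(A^*)}{P(\emptyset)}\le\frac{\xi^M}{M!}\le\frac{\xi^{\lambda_M}}{\lambda_M!}\Big(\frac{\xi}{\lambda_M+1}\Big)^{M-\lambda_M}.$$

The last step holds because $(\lambda_M+1)^k/k!$ attains its maximum over integers $k\ge0$ at $k=\lambda_M$. Take logarithms and divide by $\log(\xi/(\lambda_M+1))<0$. ∎

**Proof (of Theorem 2).** Comparing $A^*$ with $\emptyset$, and using $P(S\mid A^*)\le1$ and (1), we get

$$P_0\le\frac{P(A^*)}{P(\emptyset)}=\prod_l\prod_{i=1}^{M_l}\frac{M_l+\alpha_l-i}{n_l+\beta_l-i}\le\prod_l r_l^{M_l}.$$

Indeed, since $M_l\le n_l$, each factor is at most $1-\frac{\beta_l-\alpha_l}{n_l+\beta_l-i}\le r_l$. Take logarithms and divide by $\log P_0<0$. ∎

**Proof (of Theorem 3).** Let $z\in A^*$ have length $l$ and support $s$. Suppose that deleting it uncovers $t$ positives and $f$ negatives, so that $t+f\le s$.

**Step 1: Delete $z$.** By (1),

$$\frac{P(A^*\setminus\{z\})}{P(A^*)}=\frac{n_l-M_l+\beta_l}{M_l-1+\alpha_l}\ge\kappa,\tag{7}$$

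because the middle expression decreases in $M_l$, and $1\le M_l\le m_l$ by Theorem 2. Optimality of $A^*$, Lemma 1 and $q\le1$ now give

$$1\ge\kappa\,q_+^tq_-^f\ge\kappa\,q^s,$$

so $s\ge T(q)$. Thus every minimizer over $\Lambda_S$ lies in the subfamily $\Lambda_S^C$, which proves (i). If $A^*$ is aligned, Lemma 1 gives $1\ge\kappa q_+^t$ instead, which proves (iii).

**Step 2: Compare the constants.** Condition (4) says that $\alpha_+\ge\beta_+$ and $\alpha_-/\beta_-\ge\max\{2,N_+/N_-\}$. Write $q_\pm=u_\pm v_\pm$, where $u_\pm$ is the parenthesized factor in (5).

- If $N_+\ge N_-$, then $u_-\ge u_+$ and $v_-/v_+\ge(\alpha_-/\beta_-)(N_-/N_+)\ge1$.
- If $N_+<N_-$, then $u_-\ge1\ge u_+/2$ and $v_-/v_+\ge\alpha_-/\beta_-\ge2$.

In both cases $q_-\ge q_+$, which proves (ii). ∎

**Proof (of Theorem 4).** The prior enters the preceding proof only through (7). By (2) and (6), the corresponding ratio is now $|A^*|/w(z)\ge1/\xi=\kappa$. ∎

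**Proof (of Proposition 1).** We use two facts: $B(u,v)=\Theta(u^{-v})$ for fixed $v$ as $u\to\infty$, and $B(u,v)\le1$ for $u,v\ge1$.

**Step 1: Identify the MAP set.** Under either prior, $P(A)/P(\emptyset)=n^{-h|A|+o(1)}$. We compare the scores $P(A)P(S\mid A)/P(\emptyset)$.

- For $A=\{z_0\}$, the factor $B(a,b)$ is constant and $B(c,d)=B(3n+\beta_-,\alpha_-)$. The score is $n^{-h-\alpha_-+o(1)}$.
- For $A=\emptyset$, the score is $P_0=\Theta(n^{-h-1-\alpha_-})$.
- For any other one-pattern set, the cell $(0,0)$ lies on the same side, covered or uncovered, as another cell. That side holds $h+1$ negatives and at least $n$ positives, so $P(S\mid A)=O(n^{-h})$. The score is at most $n^{-2h+o(1)}$.
- For $|A|\ge2$, the prior alone bounds the score by $n^{-2h+o(1)}$.

There are only $2^8$ pattern sets, and $h>\alpha_-$. Hence $\{z_0\}$ is the unique MAP set for large $n$.

**Step 2: Evaluate the thresholds.** Under the Beta-Binomial prior, $r_l=4/(n^h+3)$, so $m_l\to(h+1+\alpha_-)/h$ and $\kappa=\Theta(n^h)$. Under the Poisson prior, $\kappa=1/\xi=n^{h+o(1)}$. By (5),

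$$q_+\to\frac{\beta_-}{h+1+\alpha_-+\beta_-}\in(0,1),\qquad q_-=\Theta(1/n).$$

Therefore $T(q_+)\to\infty$ and $T(\min\{q_+,q_-\})\to h$. ∎
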